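\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\title{\large Matching Deviation Bounds for the Missing Mass of Every Distribution\\ via Mixtures of Independent Bernoulli Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The missing mass is the probability of the outcomes that an i.i.d.\ sample fails to contain. For every discrete distribution and every sample size $n\ge6$, we construct an explicit mixture of independent Bernoulli variables which, after centering and scaling by universal constants, bounds the centered missing mass from above and from below in the convex order. This determines the variance, all one-sided moments, the Laplace transform and the average deviation in either tail at every confidence level, up to a universal change of scale.

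We deduce a Bernstein inequality with the true variance of the missing mass. For nearly flat distributions on large alphabets it improves the bounds based on negative association by an unbounded factor. We also show that when the $\lfloor n/2\rfloor$ likeliest outcomes carry more than $1/12$ of the mass, negative association loses only a constant factor, down to probability $e^{-n}$.
\end{abstract}

\section{Introduction}
We study the fluctuations of weighted sums of Bernoulli variables
\[
Y=\sum_i w_iY_i,\qquad \PP(Y_i=1)=q_i .
\]
Our main concern is the missing mass. There $w$ is a probability distribution, $Y_i$ indicates that outcome $i$ is absent from $n$ independent draws, and $q_i=(1-w_i)^n$. For given $w$ and $n$, we want the smallest functions $g_+$ and $g_-$ such that
\begin{equation}\label{eq:goal}
\PP\big(Y-\E Y>g_+(x)\big)\le e^{-x},\qquad \PP\big(Y-\E Y<-g_-(x)\big)\le e^{-x}\qquad(x\ge1).
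\end{equation}

\paragraph{The Obstacle and the Approach}
McAllester and Ortiz \cite{MO} bounded the upper tail at $\epsilon$ by $e^{-n\epsilon^2}$, and Berend and Kontorovich \cite{BK} sharpened their lower tail bound to about $e^{-1.92n\epsilon^2}$. Khanloo \cite{K} sought Bernstein-like bounds that exploit a small variance, and stated exponents of order $n\epsilon/\log(1/\epsilon)$ for small $\epsilon$. These cannot hold for all distributions (see Section~\ref{sec:comp}). Distribution-dependent bounds were proved by Ben-Hamou, Boucheron and Ohannessian \cite{BBO} and refined by Skorski \cite{S20}. Mourtada \cite{Mo} gives high-probability bounds on the uncentered variable $Y$.

The bounds in \cite{MO,BK,BBO,S20} all use negative association to replace the $Y_i$ by independent copies. As \cite{BBO,S21} observe, this step can inflate the variance. Two questions remain: when does the step lose more than a constant factor, and what should replace it when it does? For uniform $w$, the number of unseen outcomes is exactly a sum of independent Bernoulli variables \cite{VM}. We know of no earlier answer for general $w$.

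We answer both questions. Since the sample size is fixed, a common level $\beta$ can be subtracted from all weights at the price of adding $\beta$ times the number of repeated draws. (A correction of this kind appears in the asymptotic variance of Esty \cite{E}.) This writes $Y$ as a sum of three terms, and we replace each by a sum of independent variables. The main work is to show that, for a suitable $\beta$, neither the dependence within the terms nor cancellation between them gains more than a constant factor, however far into the tails one looks. The constants are universal, but we have not optimized them.

Section~\ref{sec:defs} fixes notation and Section~\ref{sec:tools} collects the tools. The results are stated in Section~\ref{sec:main}. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, Section~\ref{sec:comp} compares them with earlier ones, and Section~\ref{sec:future} lists open questions.

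\section{Definitions and Preliminaries}\label{sec:defs}
Let $w_1\ge w_2\ge\dots\ge0$ sum to one, with $w_1<1$ to exclude a trivial case, and write $w(A)=\sum_{i\in A}w_i$. Let $X,X_1,\dots,X_n$ be independent with law $w$, where $n\ge6$. Let $S_k=\{X_1,\dots,X_k\}$, let $N_i$ count the occurrences of $i$ among $X_1,\dots,X_n$, and let $Y_i=\one\{N_i=0\}$. From now on $Y=\sum_iw_iY_i$ is the missing mass, and
\[
\mu=1-\E Y=\E\,w(S_n),\qquad \sigma^2=\Var[Y],\qquad m=\lfloor n/2\rfloor .
\]
Call $w$ \emph{diffuse} if $w_1+\dots+w_m\le1/12$. Define
\[
\beta=\begin{cases}\text{a median of the random variable }w_X&\text{if $w$ is diffuse},\\0&\text{otherwise},\end{cases}
\qquad u(i)=(w_i-\beta)\one\{i>m\}.
\]
Then $\beta>0$ exactly in the diffuse case, and in both cases
\begin{equation}\label{eq:med}
\beta\le w_{m+1}\le\min(1/4,\,2/n),\qquad \PP(u(X)\ge0)\ge\tfrac1{12},\qquad \PP(u(X)\le0)\ge\tfrac1{12}.
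\end{equation}

The letters $c,C$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. All random variables that we compare are bounded. Put $\bar U=U-\E U$. We write $U\preceq V$ if $\E\varphi(\bar U)\le\E\varphi(\bar V)$ for all convex $\varphi:\mathbb R\to\mathbb R$. We write $U\lesssim V$ if $U\preceq CV$, and $U\approx V$ if $U\lesssim V\lesssim U$. The order $\preceq$ is preserved by changing the sign of both sides and by independent sums, and $aU\preceq U$ for $a\in[0,1]$.

The \emph{tail mean} at level $x>0$ is
\[
T_x(U)=\sup\{\E[f\bar U]:\ 0\le f\le e^x,\ \E f=1\}.
\]
It is the average of the top $e^{-x}$ fraction of the distribution of $\bar U$, so $\PP(\bar U>T_x(U))\le e^{-x}$. It is subadditive and positively homogeneous. Moreover, $U\preceq V$ if and only if $T_x(U)\le T_x(V)$ for all $x>0$ \cite[Section 3.A]{SS}. We use three consequences.
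\begin{itemize}
\item[(T1)] If $U_1\lesssim V$ and $U_2\lesssim V$, then $U_1+U_2\lesssim V$ under any joint law.
\item[(T2)] $T_x(U)\ge\E\bar U_+=\frac12\E|\bar U|$ for $x\ge1$. Indeed, take $f=1+\one\{\bar U>0\}-\PP(\bar U>0)$.
\item[(T3)] Mixing $f$ with $1$ gives $T_x\le T_y\le\frac{e^y-1}{e^x-1}T_x$ for $x\le y$. Also, $e^{-x}T_x(U)=e^{-y}T_y(-U)$ when $e^{-x}+e^{-y}=1$. Hence $U\lesssim V$ as soon as $T_x(\pm U)\le CT_x(\pm V)$ for both signs and all $x\ge20$.
\end{itemize}

Finally, let
\[
\phi(z)=e^z-1-z,\qquad h(\theta)=(1+\theta)\log(1+\theta)-\theta,\qquad \gamma(\eta,r)=|\eta|\log(1+|\eta|/r).
\]
One has $\frac12\gamma(\theta,1)\le h(\theta)\le2\gamma(\theta,1)$ for $\theta\ge-1$. So the binary relative entropy, which equals $\kl(r+\eta\|r)=rh(\eta/r)+(1-r)h(-\eta/(1-r))$, satisfies
\begin{equation}\label{eq:kl}
\tfrac12\gamma(\eta,r)\le\kl(r+\eta\|r)\le4\gamma\big(\eta,\min(r,1-r)\big).
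\end{equation}

\section{Negative Dependence and Convex Comparison}\label{sec:tools}
\subsection{Negative Dependence}
Let $B_i$ be independent Bernoulli variables with means $q_i$, and let $Y^*=\sum_iw_iB_i$. Multinomial counts are negatively associated \cite{JP}, so Shao's comparison theorem \cite{Sh} gives the following.

\begin{lemma}[\bf Negative Association]\label{lem:na}
If finitely many functions $g_i$ are all nondecreasing or all nonincreasing, then $\sum_ig_i(N_i)\preceq\sum_ig_i(N_i^*)$, where the $N_i^*$ are independent and $N_i^*$ has the law of $N_i$. In particular, passing to the limit, $Y\preceq Y^*$.
\end{lemma}

\subsection{Comparison of Increments}
\begin{lemma}[\bf Tail Comparison]\label{lem:tail}
Let $0<\alpha\le1$. Suppose that, for both signs, $\PP(\pm V\ge0)\ge\alpha$ and $\PP(\pm V\ge\alpha t)\ge\alpha\PP(\pm U\ge t)$ for all $t>0$. Then $U\preceq C(\alpha)V$.
\end{lemma}
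\begin{proof}
Fix $x\ge1$. For $W\ge0$ put $M(W)=T_x(W)+\E W=\int_0^\infty\min(1,e^x\PP(W\ge t))\,dt$. By assumption,
\[
T_x(U)\le M(U_+)+\E U_-\le\alpha^{-2}\big(M(V_+)+\E|V|\big).
\]
If $f\le e^x$ is a density, so is $f'=1+\frac12(f\one_{V>0}-\E f\one_{V>0})$, and $f'\le e^x$. Since $\E f'\bar V\ge\frac12(\E fV_+-|\E V|)$, we get $M(V_+)\le2T_x(V)+\E|V|$. The first assumption gives $\E|\bar V|\ge\alpha|\E V|$, so $\E|V|\le4T_x(V)/\alpha$ by (T2). Thus $T_x(U)\le10\alpha^{-3}T_x(V)$. The same holds for $-U$ and $-V$, and (T3) applies.
\end{proof}

The next lemma is the standard replacement argument for martingales, with an added averaging step.

\begin{lemma}[\bf Replacement]\label{lem:mart}
Let $\cF_0\subset\dots\subset\cF_J$ be a filtration, let $d_k=\E[W|\cF_k]-\E[W|\cF_{k-1}]$, and let $\xi_1,\dots,\xi_J$ be independent. Comparisons involving $d_k$ refer to its conditional law given $\cF_{k-1}$.
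\begin{itemize}
\item[(i)] If $\bar W=\sum_kd_k$ and always $d_k\preceq\xi_k$, then $W\preceq\sum_k\xi_k$.
\item[(ii)] If $\xi_k\preceq d_k$ on an event $E_k\in\cF_0$ with $\PP(E_k)\ge\alpha$, for each $k$, then $\alpha\sum_k\xi_k\preceq W$.
\end{itemize}
\end{lemma}
\begin{proof}
Take the $\xi_k$ centered and independent of $\cF_J$. For $k=J,\dots,1$ in turn, condition on $\cF_{k-1}$ and $\xi_{k+1},\dots,\xi_J$, and replace $d_k$ by $\xi_k$. This proves (i). For (ii), replace $d_k$ by $\one_{E_k}\xi_k$ instead. Together with Jensen's inequality, this gives
\[
\E\varphi(\bar W)\ge\E\varphi\Big(\E[\bar W|\cF_0]+\sum_k\one_{E_k}\xi_k\Big)\ge\E\varphi\Big(\sum_k\PP(E_k)\xi_k\Big)\ge\E\varphi\Big(\alpha\sum_k\xi_k\Big).\qedhere
\]
\end{proof}

\subsection{Information and Tilting}
For parameters $r_j\in(0,1)$, define the set of \emph{admissible shifts}
\[
\cA_x(r)=\Big\{\eta:\ -r_j\le\eta_j\le\min(1,e^xr_j)\ \text{for all }j,\quad\sum_j\gamma(\eta_j,r_j)\le2x\Big\}.
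\]
Setting coordinates to zero preserves admissibility. The following lemma, proved in Appendix~\ref{app:tilt}, turns an admissible shift into a lower bound on a tail mean.

\begin{lemma}[\bf Tilting]\label{lem:tilt}
Let $I_1,\dots,I_J$ be binary with means $r_j>0$, and suppose $\pi_j:=\PP(I_j=1|I_{<j})\le1-\alpha$ for some $\alpha>0$. Write $\E[W|I_{\le j}]-\E[W|I_{<j}]=\Delta_j(I_j-\pi_j)$, and suppose $\Delta_j\ge a_j$ whenever $\pi_j>0$, where the $a_j\ge0$ are constants. Assume one of the following:
\begin{itemize}
\item[(a)] the $I_j$ are independent;
\item[(b)] $J\le n/2$, $r_j=q_j$, $\pi_j\le(1-w_j)^{n-j+1}$, and $\pi_j\ge q_je^{-5nw_js_j}$ whenever $s_j:=\sum_{i<j}w_iI_i\le2/5$.
\end{itemize}
If $x\ge20$, $\eta\in\cA_x(r)$ and $\pm\eta_j\ge0$ for all $j$ (with one fixed sign), then $T_x(\pm W)\ge c(\alpha)\sum_ja_j|\eta_j|$.
\end{lemma}

\section{Main Results}\label{sec:main}
We begin with independent mixtures, assuming no relation between weights and means. The first theorem is a one-sided variant of the estimates of Lata{\l}a \cite{L} and of Hitczenko and Montgomery-Smith \cite{HM} for independent sums. Its role here is auxiliary.

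\begin{theorem}\label{thm:mix}
Let $W=\sum_ja_jI_j$, where $\sum_j|a_j|<\infty$ and the $I_j$ are independent Bernoulli variables with means $r_j\in(0,1)$. Put $\Phi_x(W)=\sup_{\eta\in\cA_x(r)}\sum_ja_j\eta_j$. For $x\ge1$ we have $T_x(W)\le\Phi_x(W)$. If all $r_j\le1/2$, then also $T_x(W)\ge c\,\Phi_x(W)$.
\end{theorem}

The condition $r_j\le1/2$ can always be arranged by replacing $I_j$ with $1-I_j$ and dropping constants.

We now define the independent model of the missing mass. With all ingredients independent, and each $X_k'$ of law $w$, let
\[
Z=\underbrace{\sum_{i\le m}(w_i-\beta)B_i}_{Z_1}\ +\ \underbrace{\sum_{k=1}^n\big(-u(X_k')\big)}_{Z_2}\ +\ \underbrace{\beta\,\Bin(n,\mu/2)}_{Z_3}.
\]
Let $p_k^\pm=\PP(2^{-k-1}<\pm u(X)\le2^{-k})$, and let $Z'$ be obtained from $Z$ by replacing $Z_2$ with
\[
\sum_{k\ge0}2^{-k}\big(\Bin(n,p_k^-/3)-\Bin(n,p_k^+/3)\big).
\]
Then $Z'$ is a mixture of independent Bernoulli variables with signed weights. We write it with all means at most $1/2$. The following is our main result.

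\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for every distribution $w$, every $n\ge6$ and every convex $\varphi:\mathbb R\to\mathbb R$, the missing mass satisfies
\[
\E\,\varphi\big((Z-\E Z)/C\big)\ \le\ \E\,\varphi(Y-\E Y)\ \le\ \E\,\varphi\big(C(Z-\E Z)\big).
\]
The same holds with $Z'$ in place of $Z$. Consequently $T_x(\pm Y)\asymp\Phi_x(\pm Z')$ for all $x\ge1$.
\end{theorem}

The function $\varphi$ need not be even, so the two tails are described separately. The three corollaries below are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:opt}
The bounds \eqref{eq:goal} hold with $g_\pm(x)=C\Phi_x(\pm Z')$. Conversely, fix $w$ and $n$, and let $g_\pm$ satisfy \eqref{eq:goal} with $g_\pm(x)/x$ nonincreasing. Then $g_\pm(x)\ge c\,\Phi_x(\pm Z')$ for all $x\ge1$.
\end{corollary}

The monotonicity condition holds for sub-Gaussian, Bernstein and Bennett bounds, and more generally for every Chernoff bound. So none of these can improve on Corollary~\ref{cor:opt} by more than a universal factor, for any distribution.

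\begin{corollary}\label{cor:bern}
We have $\sigma^2\asymp\sum_i(w_i-\beta)^2q_i(1-q_i)+n\mu\beta^2$. For $0<\epsilon\le1$,
\begin{align*}
\PP(Y-\E Y\ge\epsilon)&\le\exp\Big(-\frac{c\,\epsilon^2}{\sigma^2+\epsilon\min\{w_1,\ \log(2/\epsilon)/n\}}\Big),\\
\PP(Y-\E Y\le-\epsilon)&\le\exp\Big(-\frac{c\,\epsilon^2}{\sigma^2+\epsilon\min\{w_1,\ 1/n\}}\Big).
\end{align*}
\end{corollary}

\begin{corollary}\label{cor:rev}
If $w$ is not diffuse, then $c\,T_x(\pm Y^*)\le T_x(\pm Y)\le T_x(\pm Y^*)$ for $1\le x\le n$.
\end{corollary}

The last corollary applies to every fixed distribution once $n$ is large enough.

\section{Proof for the Upper Bounds}\label{sec:upper}
\paragraph{Independent mixtures.}
Let $f\le e^x$ be a density and put $\eta_j=\E[fI_j]-r_j$. Relative entropy with respect to a product measure is superadditive, so $\sum_j\kl(r_j+\eta_j\|r_j)\le\E f\log f\le x$. By \eqref{eq:kl}, $\eta\in\cA_x(r)$. Since $\E f\bar W=\sum_ja_j\eta_j$, we get $T_x(W)\le\Phi_x(W)$. The lower bound in Theorem~\ref{thm:mix} is derived from Lemma~\ref{lem:tilt} alone at the start of Section~\ref{sec:lower}, and we use it below.

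\paragraph{The missing mass.}
Let $R=\sum_i(N_i-1)_+$ be the number of repeated draws. Since $\sum_i(1-Y_i)=n-R$,
\[
Y=\text{constant}+H-K+\beta R,\qquad H=\sum_{i\le m}(w_i-\beta)Y_i,\qquad K=\sum_iu(i)(1-Y_i).
\]
Each $Z_j\preceq Z$. By (T1), $Y\lesssim Z$ will follow from $H\lesssim Z_1$, $-K\lesssim Z_2$ and $R\lesssim\Bin(n,\mu/2)$.

The first relation follows from Lemma~\ref{lem:na}. For the second, reveal the draws in order. The $k$-th martingale increment of $K$ is the conditionally centered version of
\[
u(X_k)\,(1-w_{X_k})^{n-k}\,\one\{X_k\notin S_{k-1}\}.
\]
This is $u(X_k)$ times a factor in $[0,1]$, so it is $\lesssim u(X)$ by \eqref{eq:med} and Lemma~\ref{lem:tail}. Lemma~\ref{lem:mart}(i) gives $-K\lesssim Z_2$.

For the third relation we first show that, for real $\lambda$ and $z=|\lambda|$,
\begin{equation}\label{eq:R}
\log\E e^{\lambda\bar R}\le2n\mu\,\phi(2z).
\end{equation}
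Put $R_i=(N_i-1)_+$, $y=nw_i$ and $\Lambda_i=\log\E e^{\lambda\bar R_i}$. Both $R_i$ and $N_i-R_i$ are nondecreasing in $N_i$. Chebyshev's association inequality and Jensen's inequality therefore give $\Lambda_i\le\log\E e^{\lambda\bar N_i}\le y\phi(z)$. Also $\phi(kz)\le k^2e^{(k-1)z}\phi(z)$ for $k\ge1$, so
\[
\Lambda_i\le\E\phi(zR_i)\le\phi(z)\sum_{k\ge2}\frac{y^k}{k!}(k-1)^2e^{(k-2)z}\le y^2\exp(ye^z)\,\phi(z).
\]
Use the second bound if $ye^z\le1$ and the first otherwise. This gives
\[
\Lambda_i\le\min(y,y^2)\max(e,e^z)\phi(z)\le\min(y,y^2)\phi(2z).
\]
As $\min(y,y^2)\le2nw_i(1-q_i)$, Lemma~\ref{lem:na} yields \eqref{eq:R}.

Now let $x\ge1$, let $f\le e^x$ be a density, and put $d=\E f\bar R$. We have $0\le R\le n$ and $\E R=\sum_k\E w(S_{k-1})\le n\mu$, so $-n\mu\le d\le\min(n,e^xn\mu)$. The entropy inequality $\lambda d\le x+\log\E e^{\lambda\bar R}$ and \eqref{eq:R}, optimized over $\lambda$, give $2n\mu\,h(|d|/(4n\mu))\le x$. Hence the shift $\eta_1=\dots=\eta_n=d/(8n)$ is admissible for $n$ Bernoulli variables of mean $\mu/2$. By Theorem~\ref{thm:mix}, $T_x(\pm R)\le CT_x(\pm\Bin(n,\mu/2))$. With (T3), this proves $Y\lesssim Z$.

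\section{Proof for the Lower Bounds}\label{sec:lower}
\paragraph{Independent mixtures.}
By (T3) and the monotonicity of $\Phi_x$ in $x$, we may assume $x\ge20$. In the supremum defining $\Phi_x$ we may take $\eta$ finitely supported, with all $a_j\eta_j\ge0$. Split its support according to the sign of $a_j$. Apply Lemma~\ref{lem:tilt}(a), with $\alpha=1/2$, to the sum of $|a_j|I_j$ over each part. Every partial sum of $W$ is $\preceq W$, so $T_x(W)\ge c\sum_ja_j\eta_j$. This completes the proof of Theorem~\ref{thm:mix}.

\paragraph{The missing mass.}
By (T1), it suffices to prove $Z_j\lesssim Y$ for $j=1,2,3$. Put $\ell=\lfloor n/6\rfloor$, so that $3\ell\le m$ and $n\le11\ell$. After $\ell$ draws, a further draw from the set
\[
G=S_\ell\cup\{i>m:\ w_i\le\beta\}
\]
lowers the missing mass by at most $\beta$. With $c_1=(1-e^{-1/132})/48$, we claim that
\begin{equation}\label{eq:res}
\text{the event }E=\{w(G)\ge c_1\}\text{ has probability at least }c_1.
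\end{equation}
If $w$ is diffuse, then always $w(G)\ge1/2-1/12$. Otherwise the outcomes with $w_i\ge1/(12n)$ have mass at least $1/12-m/(12n)\ge1/24$. Each lies in $S_\ell$ with probability at least $1-e^{-1/132}$. Thus $\E w(S_\ell)\ge2c_1$, and \eqref{eq:res} follows because $w(S_\ell)\le1$.

\subsection{Revealing Draws: the Terms $Z_2$ and $Z_3$}
Fix $\ell<k\le2\ell$, condition on the first $k-1$ draws, and put $S=S_{k-1}$ and $\psi(p)=p(1-p)^{n-k}$. The $k$-th martingale increment of $Y$ is $-\bar V$, where
\[
V=\psi(w_{X_k})\one\{X_k\notin S\}-\psi(\beta).
\]
We have
\begin{equation}\label{eq:psi}
\frac{\psi(p)-\psi(\beta)}{p-\beta}\ge c_2:=4^{-6}\qquad(0\le p\le w_{\ell+1},\ p\ne\beta).
\end{equation}
For $\beta=0$ this follows from $w_{\ell+1}\le\min(1/2,6/n)$. In the diffuse case $\beta\le w_{\ell+1}\le1/(2n)$, and $\psi'\ge1/4$ on $[0,1/(2n)]$.

We check the hypotheses of Lemma~\ref{lem:tail} with $U=u(X)$, on the event $E$.
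\begin{itemize}
\item $\PP(V\le0)\ge w(G)\ge c_1$.
\item If $\beta=0$, then $V\ge0$. Otherwise $V\ge0$ at all $i>m$ with $w_i\ge\beta$ and $i\notin S$. As $|S|\le m$, these have mass at least $1/2-1/12-1/12$.
\item For $t>0$, \eqref{eq:psi} shows that $u(X_k)\le-t$ implies $V\le-c_2t$.
\item For $t>0$, the set $\{u\ge t\}$ is empty or is an interval of indices $(m,J]$. In the latter case $V\ge c_2t$ on $(\ell,J]\setminus S$. The weights are nonincreasing and $\ell+|S|\le m$, so this set has mass at least $w((m,J])$.
\end{itemize}
Hence $u(X)\lesssim V$ on $E$. Lemma~\ref{lem:mart}(ii), with $\cF_0$ generated by the first $\ell$ draws, gives $-\sum_{k\le\ell}u(X_k')\lesssim Y$. Since $Z_2$ consists of at most $11$ blocks of at most $\ell$ terms, $Z_2\lesssim Y$.

For $Z_3$ we may assume that $w$ is diffuse, so that $E$ always holds. Let $E'=\{w(S_\ell)\ge\mu/24\}$.

Suppose first that $\PP(E')\ge1/24$. On $E'$ we have $\PP(V\le-c_2\beta)\ge w(S)\ge\mu/24$. So Lemma~\ref{lem:tail} gives $-\beta I\lesssim V$ for a Bernoulli variable $I$ of mean $\mu/2$. As before, $Z_3\lesssim Y$.

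Suppose instead that $\PP(E')<1/24$. Cutting the sample into at most $11$ blocks of at most $\ell$ draws gives $\PP(w(S_n)\ge\mu/2)\le1/2$. Since $\bar Y=\mu-w(S_n)$, (T2) gives $T_x(\pm Y)\ge\mu/4$ for $x\ge1$. As $\beta$ is a median of $w_X$ and $n\beta\le1/2$, we have $\mu\ge\frac12(1-e^{-n\beta})\ge n\beta/4$. Thus $|\bar Z_3|\le n\beta\le16\,T_x(\pm Y)$, and again $Z_3\lesssim Y$.

\subsection{Revealing Outcomes: the Term $Z_1$}
We now reveal $Y_1,\dots,Y_m$ in order. Learning that $j$ is missing frees draws that may discover other outcomes. The next lemma limits this compensating effect.

\begin{lemma}[\bf One Outcome]\label{lem:one}
Let $k_0\in\{0,\ell\}$, $S=S_{k_0}$, $j\le m$ and $w_j>0$. Condition on $X_1,\dots,X_{k_0}$ and $Y_1,\dots,Y_{j-1}$, and suppose $j\notin S$. Let $\pi_j,P_1,P_2$ be the conditional probabilities of $N_j=0$, $N_j=1$, $N_j\ge2$, and let $s_j=\sum_{i<j}w_iY_i$. Then
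\begin{equation}\label{eq:pi}
\Big(1-\frac{w_j}{1-s_j}\Big)^n\le\pi_j\le(1-w_j)^{n-k_0-j+1},\qquad P_2\ge\tfrac12(n-k_0-j)w_jP_1 .
\end{equation}
If $\pi_j>0$, let $\Delta_j$ be the conditional mean of $Y$ given $Y_j=1$ minus that given $Y_j=0$. Then
\begin{equation}\label{eq:delta}
\Delta_j\ge\frac{w_jP_2}{2(P_1+P_2)},\qquad\text{and, if }k_0=\ell,\qquad\Delta_j\ge\tfrac12w(G)(w_j-\beta).
\end{equation}
\end{lemma}
\begin{proof}
Let $A=\{i<j:Y_i=1\}$ and $D=\{i<j:Y_i=0\}\setminus S$. The last $n-k_0$ draws are conditioned to avoid $A$ and to cover $D$. Write $\PP'$ and $\E'$ for this law.

Given only that they avoid $A$, these draws are i.i.d., and each equals $j$ with probability $w_j/(1-s_j)$. Requiring them also to avoid $j$ makes covering $D$ more likely, as one sees by redrawing those equal to $j$. Bayes' formula gives the lower bound on $\pi_j$.

Next, condition also on the first occurrence time of each element of $D$. At least $n-k_0-j+1$ draws remain. They are independent, and each has the law $w$ conditioned to avoid a set not containing $j$. So each equals $j$ with probability at least $w_j$. This gives the upper bound on $\pi_j$. It also shows that the probability that exactly the draws $k$ and $k'$ equal $j$ is at least $w_j$ times the probability that only draw $k$ does. Summing over ordered pairs gives the bound on $P_2$.

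For \eqref{eq:delta}, let $O=S\cup\{i\ge j\}$ and $\omega=w(O)$. If $\omega=w_j$, then $\Delta_j=w_j$ and we are done, so assume $\omega>w_j$. Let $L$ count the last $n-k_0$ draws that fall in $O$. Given $L$, these are i.i.d.\ with law $w/\omega$ on $O$. Fix $i>j$ with $i\notin S$, and put $a=w_j/\omega$ and $b=w_i/\omega$. By Chebyshev's association inequality,
\[
\PP'(Y_i=1|Y_j=1)=\frac{\E'\big[(1-a)^L(1-\frac b{1-a})^L\big]}{\E'(1-a)^L}\ge\E'\Big(1-\frac b{1-a}\Big)^L .
\]
Since $\PP'(Y_i=1)=\E'(1-b)^L$, convexity of $z\mapsto z^L$ gives
\[
\PP'(Y_i=1)-\PP'(Y_i=1|Y_j=1)\le\frac a{1-a}\E'\big[Lb(1-b)^{L-1}\big]=\frac{w_j}{\omega-w_j}\PP'(N_i=1).
\]
Under $\PP'$, $N_i$ has the law of a binomial thinning of $N_j$ with retention probability $w_i/w_j\le1$. A binomial variable with at least two trials equals $1$ with probability at most $1/2$. Hence $\PP'(N_i=1)\le(w_i/w_j)P_1+P_2/2$.

Multiply by $w_i$ and sum over $i>j$, $i\notin S$. With sums over this range and $\tilde w=\sum w_i^2/(\omega-w_j)$, we obtain
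\[
(P_1+P_2)\Delta_j=\E'[Y|Y_j=1]-\E'Y\ge(w_j-\tilde w)P_1+\tfrac12w_jP_2 .
\]
Finally,
\[
(\omega-w_j)(w_j-\tilde w)=w(S)w_j+\sum w_i(w_j-w_i).
\]
This is nonnegative, and it is at least $w(G)(w_j-\beta)$ when $k_0=\ell$. As $\omega-w_j\le1$, both bounds follow.
\end{proof}

Call $j\le m$ \emph{light} if $0<nw_j\le c_1/2$, and \emph{heavy} if $nw_j>c_1/2$. Indices with $w_j=0$ contribute nothing to $Z_1$.

\paragraph{Light outcomes.}
Take $k_0=\ell$ and $E_j=E\cap\{j\notin S_\ell\}$. Then $\PP(E_j)\ge c_1-nw_j\ge c_1/2$. On $E_j$ we have $1-s_j\ge w(G)\ge c_1$, and Lemma~\ref{lem:one} gives
\[
\pi_j\ge1-nw_j/c_1\ge\tfrac12,\qquad 1-\pi_j\ge1-q_j^{1/3}\ge\tfrac13(1-q_j),\qquad\Delta_j\ge\tfrac12c_1(w_j-\beta).
\]
Lemma~\ref{lem:tail} applies to $U=(w_j-\beta)(B_j-1)$ and $V=\Delta_j(Y_j-1)$, and $\bar V$ is the increment of $Y$ on revealing $Y_j$. By Lemma~\ref{lem:mart}(ii), with $\xi_j=0$ at the other indices, the light part of $Z_1$ is $\lesssim Y$.

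\paragraph{Heavy outcomes.}
These form an initial segment. Take $k_0=0$. Lemma~\ref{lem:one} gives $\pi_j\le(1-w_j)^{n-j+1}\le e^{-c_1/4}$ and $P_2\ge c_1P_1/8$, whence $\Delta_j\ge cw_j\ge c(w_j-\beta)$.

If $s_j=0$, then $\pi_j\ge q_j$. If $0<s_j\le2/5$, then $w_j\le s_j$ and
\[
1-\frac{w_j}{1-s_j}=(1-w_j)(1-z),\qquad z=\frac{w_js_j}{(1-s_j)(1-w_j)}\le\frac{25}9w_js_j\le\frac49 .
\]
As $1-z\ge e^{-9z/5}$ on $[0,4/9]$, we get $\pi_j\ge q_je^{-5nw_js_j}$. So Lemma~\ref{lem:tilt}(b) applies with $I_j=Y_j$ and $W=Y$. Writing $Z_1^{h}$ for the heavy part of $Z_1$, it gives
\[
T_x(\pm Z_1^h)\le\Phi_x(\pm Z_1^h)\le CT_x(\pm Y)\qquad(x\ge20).
\]
By (T3) and (T1), $Z_1\lesssim Y$. We have proved $Y\approx Z$.

\subsection{Passing to a Bernoulli Mixture}
Let $V^\pm=\sum_{k\ge0}2^{-k}I_k^\pm$, with independent Bernoulli variables $I_k^\pm$ of means $p_k^\pm/3$. Then $\PP(V^\pm=0)\ge2/3$, and $V^\pm$ lies between its largest term and twice that term. Hence
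\[
\tfrac16\PP(\pm u(X)\ge t)\le\PP(V^\pm\ge t)\le\PP(\pm u(X)\ge t/4)\qquad(t>0).
\]
Lemma~\ref{lem:tail} and \eqref{eq:med} give $(\pm u(X))_+\lesssim V^\pm$ and $\pm V^\pm\lesssim u(X)$. By (T1), $u(X)\approx V^+-V^-$. Summing $n$ independent copies gives $Z\approx Z'$. With Theorem~\ref{thm:mix}, this completes the proof of Theorem~\ref{thm:main}. \qed

\section{Comparison with Earlier Bounds on the Missing Mass}\label{sec:comp}
\paragraph{Almost linear exponents.}
Theorem~2 of \cite{K} states tail bounds of the form $\exp(-cn\epsilon/\log(2/\epsilon))$ for all distributions. Skorski \cite{S20} suspected an error in bounds of this form, and a standard example confirms it. If $w$ is uniform on $n$ points, then $\sqrt n\,\bar Y$ converges in law to a normal variable with variance $e^{-1}-2e^{-2}>0$ \cite{W}. At $\epsilon=n^{-1/2}$ both tails have positive limits, while the stated bound tends to zero.

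Corollary~\ref{cor:bern} supplies a valid version. It gives an exponent of order $n\epsilon/\log(2/\epsilon)$ whenever $n\sigma^2\le\epsilon\log(2/\epsilon)$. For the lower tail it removes the logarithm once $n\sigma^2\le\epsilon$.

\paragraph{Bounds based on negative association.}
The Chernoff bounds of \cite{MO,BK,BBO,S20} hold for $Y^*$ as well as for $Y$. By Corollary~\ref{cor:opt}, our deviation bound is never worse than these by more than a universal factor. It can be better by an unbounded factor.

Let $k\ge9n$ be even and $0\le\delta\le1/2$. Give half of $k$ outcomes the weight $(1+\delta)/k$ and the rest $(1-\delta)/k$. Then $w$ is diffuse, $\beta=(1+\delta)/k$, and Corollary~\ref{cor:bern} gives
\[
\sigma^2\asymp\frac n{k^2}\Big(\delta^2+\frac nk\Big),\qquad\text{whereas}\qquad\Var[Y^*]\asymp\frac n{k^2}.
\]
For $k=2n^2$ and $\delta=n^{-1/2}$, Corollary~\ref{cor:bern} gives deviations of order $n^{-2}$ at any fixed confidence level. The deviations of $Y^*$ are of order $n^{-3/2}$. Corollary~\ref{cor:rev} shows that, for $x\le n$, such a gap in the tail means occurs only for diffuse distributions.

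These gains concern the order of the deviations. Our constants are poor, and we do not improve the numerical constants $1$ and $1.92$ in the distribution-free bounds.

\section{Future Work}\label{sec:future}
It would be useful to have Theorem~\ref{thm:main} with constants small enough for numerical confidence intervals. Another question is whether similar independent models exist for the mass of the outcomes seen exactly $r$ times and for the error of the Good--Turing estimator. Their summands are not monotone in the counts, so Lemmas~\ref{lem:na} and~\ref{lem:one} do not apply directly.

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}
Put $\kappa=\frac12\min(\alpha,e^{-500})$. Setting coordinates of $\eta$ to zero, at the cost of a factor $2$, we may assume one of two cases:
\begin{itemize}
\item[(L)] every nonzero $\eta_j$ exceeds $e^{x/4}r_j$, so that $\sum_j\eta_j\le8$ by admissibility;
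\item[(S)] $|\eta_j|\le e^{x/4}r_j$ for all $j$.
\end{itemize}
Put $z_j=0$, unless (b), (S) and $\eta\ge0$ all hold. In that case put
\[
t=\sum_jw_j\eta_j\le1,\qquad z_j=\tfrac13nt\min(w_j,t/15).
\]
By concavity, $\log(1+\eta_j/q_j)\ge\eta_j\log(1+1/q_j)\ge nw_j\eta_j$. Hence $nt^2\le n\sum_jw_j\eta_j^2\le2x$, which is a crude form of the estimate behind the upper tail bound of \cite{MO}. In all cases, therefore,
\begin{equation}\label{eq:z}
z_j\le x/4,\qquad\sum_j|\eta_j|z_j\le x .
\end{equation}

\paragraph{The tilted law.}
We define a law $Q$ for $(I_j)$ step by step. Let $f_j$ be its likelihood ratio after $j$ steps. Call step $j$ \emph{good} if $\pi_j\ge2\kappa r_je^{-z_j}$, and \emph{active} if it is good and we have not yet stopped. With independent uniform variables $U_j$ on $[0,1]$, set
\[
I_j=\one\big\{U_j\le\pi_j+\kappa\eta_j\one\{j\text{ active}\}\big\}.
\]
The threshold lies in $[0,1]$, because $\kappa\le\alpha$ and because $z_j=0$ when $\eta\le0$. In case (L), stop after the first $j$ with $\eta_j\ne0$ and $I_j=1$. In case (S), stop as soon as $f_j>e^{x/4}$. Summing the means of the increments under $Q$ gives
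\[
\pm\E[f_J\bar W]=\kappa\sum_j|\eta_j|\,\E_Q\big[\Delta_j\one\{j\text{ active}\}\big]\ge\kappa\sum_ja_j|\eta_j|\,Q(j\text{ active}).
\]
It remains to prove that $Q(j\text{ good})\ge1/5$, that $Q(\text{stop})\le1/10$, and that $f_J\le e^x$.

\paragraph{Good steps.}
Under (a) every step is good. Under (b), put $\rho_i=(1-w_i)^{n-i+1}$. Then $s_j\le s'+s''$, where
\[
s'=\sum_{i<j}w_i\one\{U_i\le\rho_i\},\qquad s''=\sum_{i<j}w_i\one\{\rho_i<U_i\le\rho_i+\kappa\eta_i\}.
\]
Since $j\le n/2$ and $w_j\le w_i$ for $i<j$,
\[
\E s'\le\sum_{i<j}\frac1{e(n-i+1)}\le\frac{\log2}e,\qquad\E[nw_js']\le\sum_{i<j}w_i\cdot nw_ie^{-nw_i/2}\le1 .
\]
By Markov's inequality, $s'\le1/3$ and $nw_js'\le100$ both hold with probability at least $1-0.77-0.01=0.22$.

Also, with probability at least $1-15\kappa$, we have $s''\le1/15$ and $5nw_js''\le z_j$. Indeed, $s''=0$ if $\eta\le0$. In case (L), $s''=0$ with probability at least $1-8\kappa$. In the remaining case $\E s''\le\kappa t$, so $s''\le t/15$ with probability at least $1-15\kappa$, and $s''>0$ implies $w_j\le s''$.

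On the intersection of these events, $s_j\le2/5$ and $\pi_j\ge q_je^{-500-z_j}$. Thus $Q(j\text{ good})\ge0.22-15\kappa\ge1/5$.

\paragraph{Case (L).}
Every factor $f_j/f_{j-1}$ is at most $1$, except possibly at the stopping step. There it is at most $1+\kappa\eta_j/\pi_j\le1+e^x/2\le e^x$ if the step is active, and equals $1$ otherwise. Run the untilted process with the same $U_j$. The two processes differ with probability at most $\kappa\sum_j\eta_j\le8\kappa$. Hence
\[
Q(\text{stop})\le8\kappa+\sum_{j:\,\eta_j\ne0}r_j\le8\kappa+8e^{-x/4}\le1/10 .
\]

\paragraph{Case (S).}
At an active step,
\[
\frac{\kappa|\eta_j|}{\min(\pi_j,1-\pi_j)}\le\frac{|\eta_j|}{r_j}e^{z_j}\le e^{x/2}.
\]
So $f_J\le e^{x/4}(1+e^{x/2})\le e^x$. By the chain rule for relative entropy, \eqref{eq:kl} and \eqref{eq:z},
\[
\E f_J\log f_J\le4\kappa\sum_j\big(\gamma(\eta_j,r_j)+|\eta_j|z_j\big)\le12\kappa x .
\]
On the other hand, $f\log f-f+1\ge0$ for $f\ge0$, so
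\[
\E f_J\log f_J=\E[f_J\log f_J-f_J+1]\ge(x/4-1)\,Q(f_J>e^{x/4})\ge\tfrac x5\,Q(\text{stop}).
\]
Thus $Q(\text{stop})\le60\kappa\le1/10$. \qed

\section{Proofs of the Corollaries}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:opt}]
The first claim follows from $\PP(\pm\bar Y>T_x(\pm Y))\le e^{-x}$ and Theorem~\ref{thm:main}. For the second, averaging quantiles gives
\[
c\,\Phi_x(\pm Z')\le T_x(\pm Y)\le\int_0^\infty g_\pm(x+s)e^{-s}\,ds\le(1+1/x)\,g_\pm(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bern}]
Theorem~\ref{thm:main} gives $\sigma^2\asymp\Var[Z]$. By \eqref{eq:med}, $\Var[u(X)]\asymp\E u(X)^2$, and $q_i(1-q_i)\asymp nw_i$ for $i>m$. This proves the variance formula.

Fix a universal $C_0\ge2$ with $Y\preceq C_0Z$. For $\lambda>0$,
\[
\PP(\pm\bar Y\ge\epsilon)\le e^{-\lambda\epsilon/C_0}\,\E e^{\pm\lambda\bar Z}.
\]
Following the thresholding idea of \cite{K}, put $A=2\log(2C_0/\epsilon)\ge2$, $b_+=\min(w_1,A/n)$ and $b_-=\min(w_1,2/n)$, and take $\lambda\le1/b_\pm$. A centered summand $\xi\le b_\pm$ satisfies $\log\E e^{\lambda\xi}\le\lambda^2\E\xi^2$.

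By \eqref{eq:med} and $w_iq_i\le1/n$, all centered summands of $-Z$ are at most $b_-$. All centered summands of $Z$ are at most $b_+$, except for terms of $Z_1$ with $w_i>A/n$. If there are such terms, then $\lambda\le n/2$, and each contributes to the log-Laplace transform at most
\[
q_i(e^{\lambda w_i}-1)\le\lambda w_ie^{-nw_i/2}\le\lambda w_i\epsilon/(2C_0).
\]
For both signs, then, $\PP(\pm\bar Y\ge\epsilon)\le\exp(-\lambda\epsilon/(2C_0)+\lambda^2\Var[Z])$. Choose $\lambda=\epsilon/(4C_0\Var[Z]+b_\pm\epsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rev}]
The upper bound is Lemma~\ref{lem:na}. Since $\beta=0$, up to additive constants we have $Y^*=Z_1-W$ and $Z'=Z_1-W'$, where
\[
W=\sum_{i>m}w_i(1-B_i),\qquad W'=\sum_k2^{-k}\Bin(n,p_k^+/3).
\]
By Theorems~\ref{thm:mix} and~\ref{thm:main} and the subadditivity of $T_x$, it suffices to show $\Phi_x(\pm W)\le3\Phi_x(\pm W')$.

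Let $\eta$ have constant sign and be admissible for the means $1-q_i\le nw_i$, $i>m$. Let $e_k$ be the sum of the $\eta_i$ with $2^{-k-1}<w_i\le2^{-k}$. Then $-np_k^+\le e_k\le e^xnp_k^+$. The function $\gamma$ is convex and homogeneous of degree one, hence subadditive, and it decreases in its second argument. So $\sum_k\gamma(e_k,np_k^+)\le2x\le2n$, which forces $e_k\le3n$.

Give each of the $n$ Bernoulli variables at level $k$ of $W'$ the shift $e_k/(3n)$. This shift is admissible, and its value is $\frac13\sum_k2^{-k}|e_k|\ge\frac13\sum_iw_i|\eta_i|$.
\end{proof}

\end{document}
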